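# Slow Convergence Characterizes Exact Recovery by Two-layer Neural Networks at Overparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the training loss alone can reveal whether an overparameterized two-layer network has learned its target exactly. Let the network have width $m$, the target have width $m_0$, and the sample consist of $n$ generic points of $\mathbb R^d$. We prove: (i) every global minimum with a singular tangent kernel has zero generalization error; (ii) if $n<m+m_0d$, then for almost every initialization, a gradient flow converging to a global minimum recovers the target if and only if its loss decays as a power of time. Both statements hold for the exponential activation at every width. They also hold for every non-polynomial analytic activation when the target is generic, $m_0\ge2$, and $d$ is large. For the exponential activation we further bound the test error by the training error and the smallest kernel eigenvalue, realize infinitely many decay exponents on open sets of initializations, and show that recovery does not require separation from the other global minima.

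**Keywords:** neural networks, global minima, tangent kernel, gradient flow, subanalytic geometry, exact recovery

## 1 Introduction

An overparameterized network can fit its training data in infinitely many ways. When the labels come from a narrower network, some global minima reproduce the target and are called *perfect*. The others only interpolate the sample. Since both kinds have zero loss, a basic problem is to understand what distinguishes them, and whether the distinction is visible during training.

Luo, Zhang and Zhang [1] studied this problem through the branches of the set $Q^*$ of perfect minima, described in [2]. They gave sample sizes at which each branch separates from the imperfect minima, so that nearby gradient flows recover the target. The smallest of these sizes is $m+m_0d$. Related guarantees concern linearized models [3] and random interpolators [4], and experiments link separation to a positive probability of recovery [5]. These results give conditions under which recovery is possible or likely. They do not tell whether a given run has achieved it.

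This paper gives such a criterion. For generic inputs, in the two regimes of Assumption 2.2, *every singular point of the set of global minima is perfect*. Convergence to an imperfect minimum is therefore exponentially fast. When $n<m+m_0d$, convergence to a perfect minimum almost never is. Thus, throughout the range left open by the thresholds of [1], the tail of the training curve determines whether the generalization error is zero.

Slow convergence to a teacher is known in particular models. Sarao Mannelli, Vanden-Eijnden and Zdeborová [6] found a $t^{-2}$ decay for quadratic networks above the recovery threshold. Polynomial lower bounds were proved for one ReLU neuron under the population loss [7] and for matrix sensing [8]. For diagonal linear networks trained with noise, slower convergence improves the implicit bias [9]. To our knowledge, the implication from slow training to exact recovery is new for networks with non-polynomial activations. Our generalization bound also differs from bounds in the kernel regime [10], which involve the inverse kernel: it improves as the smallest eigenvalue decreases.

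There are two main technical issues. The first is that labels produced by a target are not generic. Cooper [11] used Sard's theorem to show that the global minima form a manifold for generic labels, but perturbing the labels destroys $Q^*$. We move the inputs instead. As in the classical theorems of Bertini and Terracini, a singular interpolator must then be tangent to the target, and the work lies in passing from tangency to equality. The second issue is that the Hessian does not control the flow at degenerate minima. We handle this by adapting the control functions of Kurdyka, Mostowski and Parusiński [12] to a whole branch.

Section 2 states the results and Section 3 prepares the tools. Section 4 treats the loss landscape, Section 5 treats the dynamics, and Section 6 discusses what remains open.

## 2 A Glance at this Paper

### 2.1 Notations and Assumptions

The model and the target are
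$$
g(\theta,x)=\sum_{k=1}^m a_k\sigma(w_k\cdot x),\qquad f^*(x)=\sum_{j=1}^{m_0}\bar a_j\sigma(\bar w_j\cdot x),
$$
where $\theta=(a_k,w_k)_{k=1}^m\in\mathbb R^N$ and $N=(d+1)m$. Put $h(\theta,x)=g(\theta,x)-f^*(x)$. For inputs $X=(x_1,\dots,x_n)$, define
$$
F(\theta)=(h(\theta,x_i))_{i=1}^n,\qquad R=|F|^2,\qquad J=D_\theta F,\qquad K=JJ^{\mathsf T}.
$$
So $R$ is the training loss and $K$ is the $n\times n$ tangent kernel. The perfect minima form the set $Q^*=\{\theta:h(\theta,\cdot)\equiv0\}$, and the points of $R^{-1}\{0\}\setminus Q^*$ are *imperfect*. A perfect minimum is *separated* if some neighborhood of it contains no imperfect minimum.

A gradient flow solves $\dot\theta=-\nabla R(\theta)$, and we write $R(t)=R(\theta(t))$. "Null" and "almost every" refer to Lebesgue measure. The notation $A\asymp B$ means that $A/B$ eventually lies between two positive constants.

**Assumption 2.1 (model and target).** The activation $\sigma:\mathbb R\to\mathbb R$ is analytic and not a polynomial, and $m\ge m_0\ge1$. The $\bar a_j$ are nonzero. The $\bar w_j$ are nonzero and distinct up to sign.

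**Assumption 2.2 (two regimes).** One of the following holds.

- **(E)** $\sigma=\exp$. The dimension, the widths and the target are arbitrary. "Almost every dataset" means almost every $X$.
- **(H)** $m_0\ge2$ and $(m_0-1)d\ge2(m+m_0)^2$. The activation and the $\bar a_j$ are arbitrary. "Almost every dataset" means almost every $(\bar w_1,\dots,\bar w_{m_0},X)$.

Regime (E) contains the running example of [1]. Regime (H) includes tanh, sigmoid, softplus and GELU. It allows any fixed ratio $m/m_0$, with both widths proportional to $d$.

**Definition 2.1 (fast and slow flows).** A gradient flow converging to a global minimum is *fast* if $R(t)=O(e^{-ct})$ for some $c>0$. It is *slow* if $R(t)\asymp t^{-\alpha}$ for some rational $\alpha\in(1,2]$.

### 2.2 The Problem of Recognizing Recovery

Consider $\sigma=\exp$, $d=2$, a one-neuron target, $n=6$ generic samples and $m=100$ neurons. The model has 300 parameters, and the first separation threshold of [1] is 102 samples. Imperfect minima are plentiful, since for generic $w_k$ we can solve for the $a_k$. Suppose that training converges to a global minimum. We ask three questions.

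- **(a) Geometry:** Does the local shape of $R$ show whether the limit is perfect?
- **(b) Dynamics:** Does the function $t\mapsto R(t)$ show it?
- **(c) Occurrence:** Can recovery have positive probability with so few samples, and does it require separation?

### 2.3 Main Results

**Theorem 2.1 (singular minima are perfect).** *Under Assumptions 2.1 and 2.2, for every $n$ and almost every dataset,*
$$
R(\theta)=0\ \text{ and }\ \det K(\theta)=0\quad\Longrightarrow\quad g(\theta,\cdot)\equiv f^*.
$$
*In particular, the imperfect minima, if there are any, form an analytic manifold of dimension $N-n$ along which $R$ is Morse–Bott.*

**Theorem 2.2 (recovery is equivalent to slow convergence).** *Under Assumptions 2.1 and 2.2, the following hold for almost every dataset.*

- *(a) Every gradient flow converging to a global minimum is either fast or slow.*
- *(b) Every slow flow converges to a perfect minimum.*
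- *(c) If $n<m+m_0d$, the initial values of fast flows with a perfect limit form a null set.*

The range in (c) cannot be enlarged in general. For $n\ge m+m_0d$ and the activations of [1], which include $\exp$, an open set of initial values recovers the target exponentially fast [1].

In regime (E), Theorem 2.1 follows from an inequality that does not even require a realizable target.

**Theorem 2.3 (generalization bound).** *Let $\sigma=\exp$ and let $f^*:\mathbb R^d\to\mathbb R$ be any analytic function. For almost every $X$ and every $B>0$ there is a constant $C=C(f^*,X,B)$, independent of $m$, such that*
$$
\sup_{|x|\le B}|g(\theta,x)-f^*(x)|^2\le C\big(R(\theta)+m\,\lambda_{\min}(K(\theta))\big)\tag{1}
$$
*for every width $m$ and every $\theta$ with $\sum_k|a_k|\le B$ and $\max_k|w_k|\le B$.*

Along a gradient flow, $-\dot R=4F^{\mathsf T}KF\ge4\lambda_{\min}(K)R$. Hence, while $R>0$ and the parameters obey these bounds, the squared test error is at most $C(R+m|\dot R|/R)$.

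**Theorem 2.4 (slow recovery on open sets).** *Let $\sigma=\exp$ and let Assumption 2.1 hold.*

- *(a) Let $k\ge2$ be even, $m\ge m_0+k-1$, and $n\ge n_k:=\binom{d+k}{k}+(m_0-1)(d+1)$. For almost every $X$, the flows from a nonempty open set converge to perfect minima with $R(t)\asymp t^{-k/(k-1)}$.*
- *(b) Let $d=1$ and $n\ge2m_0+2$. For almost every $X$ there are arbitrarily large widths for which the flows from a nonempty open set converge to perfect minima that are not separated. Their loss satisfies $R(t)\asymp t^{-3/2}$.*

Part (a) shows that both ends of the interval $(1,2]$ in Definition 2.1 are sharp. Part (b) shows that separation is not necessary for recovery with positive probability.

**Example (continued).** In the example of Section 2.2, the imperfect minima form a manifold of dimension 294. An open set of flows converges to it exponentially fast. Since $n_2=6$, another open set recovers the target with $R(t)\asymp t^{-2}$. For any initialization with a density, the tail of the training curve almost surely tells us whether a zero-loss limit is perfect.

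## 3 Preparing Lemmas and Propositions

### 3.1 Analytic Selection with Parameters

We call a set *definable* if it is definable in $\mathbb R_{\rm an}$. This means that it is described by a first-order formula involving polynomials and restrictions of analytic functions to compact boxes. We use the following standard facts [13].

- Definable sets decompose into finitely many analytic cells, on which any given definable map can be made analytic. In particular, a definable set is null or has interior.
- A definable family of nonempty sets admits a definable choice function.
- Definable maps do not increase dimension. If all fibers have dimension at most $e$, the dimension of the domain is at most $e$ plus that of the image.

We also use Pawłucki's Puiseux theorem [14]. Let $\Omega$ be open and let $\phi$ be bounded, definable and analytic on $\Omega\times(0,\varepsilon)$. Then, for some integer $p\ge1$, the map $\phi(z,s^p)$ extends analytically across $s=0$ near every $z$ in a dense open subset of $\Omega$.

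The next lemma is a form of Whitney's wing lemma.

**Lemma 3.1 (selection).** *Let $\mathcal A\subset\mathbb R^D\times(0,1)\times\mathbb R^M$ be bounded and definable, with coordinates $(z,s,v)$. Let $\mathcal P$ be its projection to $(z,s)$, and let $\mathcal A_0=\{z:(z,0)\in\overline{\mathcal P}\}$. If $\mathcal A_0$ is not null, there are a ball $\Omega$, an integer $p\ge1$ and an analytic map $v$ on some $\Omega\times(-\delta,\delta)$ such that*
$$
(z,s^p,v(z,s))\in\mathcal A\qquad\text{for all }z\in\Omega,\ 0<s<\delta.
$$

*Proof.* The set $\mathcal A_0$ contains a ball. Take a cell decomposition compatible with $\mathcal P$ and with $\{s=0\}$. Over an open base cell meeting that ball, the cell immediately above $s=0$ is a band $0<s<\psi(z)$ with $\psi$ continuous. This band meets $\mathcal P$, so it lies in $\mathcal P$. Choose $v$ definably on it. A second decomposition makes $v$ analytic on a smaller band, and Pawłucki's theorem applies. ∎

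**Lemma 3.2 (first-order contact).** *Let $F:\mathbb R^N\times\mathbb R^D\to\mathbb R^n$ be analytic. For almost every $z$, all $\theta$ and all $\lambda\in\mathbb R^n$,*
$$
F(\theta,z)=0,\quad\lambda^{\mathsf T}D_\theta F(\theta,z)=0\quad\Longrightarrow\quad\lambda^{\mathsf T}D_zF(\theta,z)=0.
$$

*Proof.* It suffices to consider $(z,\theta,\lambda)$ in a bounded box. If the exceptional $z$ did not form a null set, we could choose counterexamples $(\theta(z),\lambda(z))$ analytically on a ball. Differentiating $F(\theta(z),z)=0$ and multiplying by $\lambda(z)^{\mathsf T}$ gives a contradiction. ∎

**Remark.** Take $z=X$. For any analytic architecture and almost every $X$, a singular interpolator then matches the *gradient* of the target at each sample in the support of a null vector of $K$. This alone does not force equality. For example, take $g=b+\phi(\theta,x)^2$ and $f^*=0$. If $b=0$ and $\phi\not\equiv0$ vanishes on the sample, the minimum is imperfect and $K$ has rank one. Section 4 must therefore use the structure of the network.

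### 3.2 Codimension of $Q^*$

**Lemma 3.3.** *Under Assumption 2.1, $Q^*$ lies in a finite union of affine subspaces of codimension at least $m+m_0d$.*

*Proof.* Infinitely many nonzero Taylor coefficients of $\sigma$ at $0$ have degrees $p$ of the same parity. Put $\epsilon=(-1)^p$ for that parity.

Suppose $\sum_jc_j\sigma(u_j\cdot x)\equiv0$. Then $\sum_jc_j(u_j\cdot x)^p\equiv0$ for all these $p$. Group the nonzero $u_j$ into classes $\{\pm u\}$, and choose $x$ so that the classes give distinct positive values of $|u\cdot x|$. Letting $p\to\infty$ shows, starting from the largest value, that each class satisfies
$$
\sum_{u_j=u}c_j+\epsilon\sum_{u_j=-u}c_j=0.
$$

Apply this to $h(\theta,\cdot)$ for $\theta\in Q^*$, and count linear conditions on $\theta$.

- Each target class contains $s\ge1$ neurons of the model. They satisfy $sd+1\ge s+d$ independent conditions.
- Any other class with $s$ neurons gives $(s-1)d+1\ge s$ conditions.
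- If $s$ neurons have $w_k=0$, they give $sd\ge s$ conditions.

The total is at least $m+m_0d$, and there are finitely many patterns of classes and signs. ∎

## 4 Loss Landscape Away from $Q^*$

For $\lambda\in\mathbb R^n$, put $\eta(w)=\sum_i\lambda_i\sigma(w\cdot x_i)$. Then
$$
\lambda^{\mathsf T}K\lambda=\sum_{k=1}^m\big(\eta(w_k)^2+a_k^2|\nabla\eta(w_k)|^2\big).\tag{2}
$$

### 4.1 Exponential Networks of Arbitrary Width

The tangent space of an exponential network is invariant under translations of $x$. This lets us repeat the argument of Lemma 3.2 for derivatives of every order.

*Proof of Theorem 2.3.* Define
$$
E(X,\theta,\lambda)=|F(\theta)|+\sum_k|a_k|\big(|\eta(w_k)|+|\nabla\eta(w_k)|\big).
$$
Fix an integer $B$. We show that for almost every $X$ with $|X|\le B$ there is a constant $C$ such that
$$
|h(\theta,x)|\le C\,E(X,\theta,\lambda)\tag{3}
$$
for all widths, all $\theta$ as in the theorem, all $|x|\le B$ and all unit vectors $\lambda$. This suffices. Indeed, (2) gives $E\le\sqrt R+(B+\sqrt m)\sqrt{\lambda^{\mathsf T}K\lambda}$, and we may take a countable union of exceptional sets over $B$.

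*Step 1: reduction to width $n+3$.* Fix $X,\lambda,x$. Associate with the $k$-th neuron the vector
$$
\Psi_k=\Big(\big(\operatorname{sgn}(a_k)e^{w_k\cdot x_i}\big)_{i\le n},\ \operatorname{sgn}(a_k)e^{w_k\cdot x},\ |\eta(w_k)|+|\nabla\eta(w_k)|,\ 1\Big)\in\mathbb R^{n+3}.
$$
By Carathéodory's theorem, $\sum_k|a_k|\Psi_k$ is a nonnegative combination of at most $n+3$ of the $\Psi_k$. This gives a network of width $n+3$ with the same values of $h(\theta,x)$, $E$ and $\sum_k|a_k|$. So we may assume $m=n+3$.

*Step 2: an analytic family of counterexamples.* Let $\mathcal A$ be the set of tuples $(X,s,(\theta,\lambda,x))$ that obey the bounds above, with $0<s<1$ and $E<s|h(\theta,x)|$. If (3) fails at $X$ for every $C$, then $X\in\mathcal A_0$.

Suppose that $\mathcal A_0$ is not null. Lemma 3.1 gives $\theta,\lambda,x$, analytic in $(X,s)\in\Omega\times(-\delta,\delta)$, with $E<s|h(\theta,x)|$ for $s>0$. The analytic function
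$$
H(X,s,y)=h(\theta(X,s),y),\qquad y\in\mathbb R^d,
$$
is therefore not identically zero. Write $H=s^\nu\widetilde H$, where $\widetilde H$ is analytic and $h_0(X,y):=\widetilde H(X,0,y)\not\equiv0$. For each fixed $X$ we have $E=O(s^{\nu+1})$ as $s\downarrow0$. Since $|F|\le E$,
$$
h_0(X,x_i)=0\qquad(X\in\Omega,\ 1\le i\le n).\tag{4}
$$

Shrink $\Omega$ so that two further properties hold. First, each $a_k$ is either identically zero or a power of $s$ times an analytic function that does not vanish at $s=0$. Second, the unit vector $\lambda^0(X)=\lambda(X,0)$ has constant support $I$.

*Step 3: translation invariance.* Let $\partial$ denote differentiation in one coordinate of $X$, with $s$ and $y$ fixed. By the first property, $\partial a_k=O(|a_k|)$ as $s\to0$. Also $\partial w_k=O(1)$. The target does not depend on $X$, so
$$
\partial H(X,s,y)=\sum_k(\partial a_k+a_k\,\partial w_k\cdot y)\,e^{w_k\cdot y}.
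$$
For every $v\in\mathbb R^d$ it follows that
$$
\sum_i\lambda_i(\partial H)(X,s,x_i+v)=\sum_ke^{w_k\cdot v}\Big[(\partial a_k+a_k\,\partial w_k\cdot v)\,\eta(w_k)+a_k\,\partial w_k\cdot\nabla\eta(w_k)\Big].
$$
The right side is $O(E)=O(s^{\nu+1})$. Dividing by $s^\nu$ and letting $s\downarrow0$ gives $\sum_i\lambda_i^0(\partial h_0)(X,x_i+v)=0$ for all $v$. Differentiating in $v$, we obtain
$$
\sum_{i\in I}\lambda_i^0\,(D_y^\alpha\partial h_0)(X,x_i)=0\qquad\text{for every multi-index }\alpha.\tag{5}
$$

*Step 4: contact of infinite order.* We claim that $(D_y^\alpha h_0)(X,x_i)=0$ for all $\alpha$, all $i\in I$ and all $X\in\Omega$. For $\alpha=0$ this is (4).

Assume the claim for $\alpha$. Take $j\in I$, and differentiate these identities in the $l$-th coordinate of $x_j$:
$$
(D_y^\alpha\partial h_0)(X,x_i)+\delta_{ij}\,(D_y^{\alpha+e_l}h_0)(X,x_j)=0\qquad(i\in I).
$$
Multiply by $\lambda_i^0$ and sum over $I$. By (5), the first terms sum to zero. Since $\lambda_j^0\ne0$, the claim follows for $\alpha+e_l$.

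Thus $h_0(X,\cdot)$ is analytic and vanishes to infinite order at a point. It is identically zero for every $X\in\Omega$, which contradicts the choice of $\nu$. ∎

Theorem 2.1 in regime (E) follows at once. If $R=\lambda_{\min}(K)=0$, then (1) makes $h(\theta,\cdot)$ vanish on a ball, and hence everywhere.

**Remark.** The kernel does not depend on the labels, and it is singular at every critical point of a squared loss with nonzero residual. Suppose the labels are corrupted by an arbitrary vector $\xi$. By (1), every bounded critical point with noisy loss $\widetilde R>0$ has squared test error at most $2C(\widetilde R+|\xi|^2)$, at every width.

### 4.2 General Activations in High Dimension

*Proof of Theorem 2.1 in regime (H).* Write $z=(\bar w_1,\dots,\bar w_{m_0},X)\in\mathbb R^{(m_0+n)d}$. After discarding a null set, we may assume that Lemma 3.2 holds at $z$, that any $d$ or fewer inputs are linearly independent, and that $\sigma'(\bar w_1\cdot x_i)\ne0$ for all $i$.

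Suppose that $\theta$ is an imperfect minimum and that $J^{\mathsf T}\lambda=0$ with $\lambda\ne0$. Write
$$
h(\theta,x)=\sum_{j=1}^kc_j\sigma(u_j\cdot x),\qquad 2\le k\le m+m_0,
$$
by listing all target neurons and all model neurons with nonzero output weight. Repeated $u_j$ are allowed. Then
$$
\sum_i\lambda_i\,\sigma'(u_j\cdot x_i)\,x_i=0\qquad(1\le j\le k).\tag{6}
$$
For model neurons this follows from (2). For target neurons it follows from Lemma 3.2, applied to the derivatives in $\bar w_j$. Let $I$ be the support of $\lambda$ and let $\nu=|I|$. Equation (6) for $\bar w_1$ forces $\nu>d$.

Let $b\ge1$ be the rank of the matrix with rows $u_j$. After permuting coordinates, this matrix equals $A\,[\mathrm{Id}_b,\ U]$, where $A\in\mathbb R^{k\times b}$ is injective and $U\in\mathbb R^{b\times(d-b)}$. Split $x_i=(x_i',x_i'')$ accordingly. With $\sigma$ and $\sigma'$ acting coordinatewise, put
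$$
y_i=x_i'+Ux_i'',\qquad H(y)=c\cdot\sigma(Ay),\qquad L=\operatorname{span}\{\sigma'(Ay_i):i\in I\},\qquad r=\dim L.
$$

For $i\in I$, the point $y_i$ lies in
$$
Z=\{y\in\mathbb R^b:H(y)=0,\ \sigma'(Ay)\in L\}.
$$
Because $\theta$ is imperfect, $H\not\equiv0$. Moreover, $y\mapsto\sigma'(Ay)$ has finite fibers on bounded sets. Hence bounded parts of $Z$ have dimension at most $e=\min(b-1,r)$.

We now bound the dimension of the set of possible $z$. Fix the discrete choices made above and restrict all variables to a bounded box. This produces countably many definable families. In each of them, choose the variables in the following order.

| Variables | Dimension at most |
|---|---|
| $A,c,L$ | $kb+k+r(k-r)\le2k^2$ |
| $U$ | $b(d-b)$ |
| $(y_i,\lambda_i)_{i\in I}$ | $\nu(e+1)$ |
| $(x_i'')_{i\in I}$ | $(\nu-r)(d-b)$ |
| $(x_i)_{i\notin I}$ | $(n-\nu)d$ |

The fourth line follows from (6). Each of the $d-b$ coordinates of $(x_i'')_{i\in I}$ gives a vector in the kernel of the matrix with columns $\lambda_i\sigma'(Ay_i)$, and that matrix has rank $r$.

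These variables determine $X$. They also determine the $\bar w_j$, which are among the $u_j$. The sum of the bounds is
$$
nd+2k^2+(b-r)(d-b)-\nu(b-1-e).
$$
Since $r\ge e$, $e\le b-1$ and $\nu>d$, this is at most $nd+2k^2+d-b$. By (H), it is less than $(n+m_0)d$. The exceptional $z$ therefore form a null set.

In both regimes, $F$ is now a submersion at every imperfect minimum, and $\operatorname{Hess}R=2J^{\mathsf T}J$ there. This gives the last assertion of Theorem 2.1. ∎

## 5 Dynamics of Gradient Flow Near Global Minima

We use three results on analytic gradient flows. Let $\theta^*$ be a global minimum and let $r=|\theta-\theta^*|$.

- **Stability.** Given a neighborhood of $\theta^*$, flows starting close enough to $\theta^*$ stay in it and converge to a global minimum. This is Łojasiewicz's theorem; see [12, §1] and [1, §5.1].
- **Bochnak–Łojasiewicz inequality.** Near $\theta^*$ we have $r|\nabla R|\ge cR$ for some $c>0$ [12, Lemma 4.3].
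- **Characteristic exponent.** Along a nonconstant flow converging to $\theta^*$, there is a positive rational $l$ with $R\asymp r^l$ [12, Proposition 6.2].

### 5.1 The Two Rates of Convergence

**Lemma 5.1 (rate gap).** *Let a nonconstant flow converge to a global minimum $\theta^*$, with $R\asymp r^l$. If $l<4$ or $K(\theta^*)$ is nonsingular, then $R$ and $r$ decay exponentially. If $l\ge4$, then $R(t)\asymp t^{-l/(l-2)}$.*

*Proof.* The component of $F$ orthogonal to the range of $J(\theta^*)$ is $O(r^2)$. It is therefore $o(|F|)$ when $l<4$, and it is zero when $K(\theta^*)$ is nonsingular. In either case, for large $t$,
$$
|\nabla R|\ge2|J(\theta^*)^{\mathsf T}F|-O(r)|F|\ge c|F|.
$$
So $\dot R\le-c^2R$, and $r\asymp R^{1/l}$ also decays exponentially.

Let $l\ge4$. The Bochnak–Łojasiewicz inequality gives $\dot R\le-cR^{2-2/l}$, and hence $R(t)=O(t^{-l/(l-2)})$. For large $t$, choose $t_1<t$ with $r(t_1)=2r(t)$. By the Cauchy–Schwarz inequality,
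$$
r(t)\le\int_{t_1}^t|\dot\theta|\le\sqrt{t\,R(t_1)}\le C\sqrt t\;r(t)^{l/2}.
$$
Thus $r(t)\ge ct^{-1/(l-2)}$, which gives the matching lower bound. ∎

### 5.2 Fast Flows Do Not Recover the Target

**Lemma 5.2.** *Let $S\subset R^{-1}\{0\}$ lie in an affine subspace of codimension greater than $n$. The initial values of fast flows with limit in $S$ form a null set.*

*Proof.* We use a Lyapunov–Perron estimate. It suffices to fix a rational $\beta_0>0$ and treat flows whose distance to their limit is $O(e^{-\beta_0t})$.

Fix $p\in S$. The matrix $H=\operatorname{Hess}R(p)$ is positive semidefinite and has rank at most $n$. Let $\Pi$ be the orthogonal projection onto its range. Choose $\beta\in(0,\beta_0]$ such that every positive eigenvalue of $H$ is at least $2\beta$.

Consider flows $\theta(t)=q+u(t)$ with $q\in S$, $|q-p|<\varepsilon$ and $|u(t)|\le\varepsilon e^{-\beta t}$ for all $t\ge0$. They satisfy
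$$
\dot u=-Hu+G(q,u),\qquad G(q,u)=Hu-\nabla R(q+u)+\nabla R(q).
$$
Here $D_uG=O(\varepsilon)$ and $D_qG=O(|u|)$.

For two such flows, let $v=u-u'$, $\Delta=G(q,u)-G(q',u')$ and $\|v\|=\sup_{t\ge0}e^{\beta t}|v(t)|$. Since $v(t)\to0$,
$$
v(t)=e^{-Ht}\Pi v(0)+\int_0^te^{-H(t-s)}\Pi\Delta(s)\,ds-\int_t^\infty(\mathrm{Id}-\Pi)\Delta(s)\,ds.
$$
We also have $|\Delta(s)|\le C\varepsilon e^{-\beta s}(\|v\|+|q-q'|)$. Therefore
$$
\|v\|\le|\Pi v(0)|+\frac{2C\varepsilon}{\beta}\big(\|v\|+|q-q'|\big).
$$
For small $\varepsilon$, the initial value $\theta(0)$ is thus a Lipschitz function of $(q,\Pi u(0))$. These pairs lie in an affine space of dimension less than $N$, so the initial values form a null set.

Cover $S$ by countably many such balls $B(p,\varepsilon)$. Every flow under consideration lies in one of the resulting null sets at some integer time. The time-$T$ flow map is a diffeomorphism onto its image, so preimages of null sets are null. ∎

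*Proof of Theorem 2.2.* Part (a) is Lemma 5.1, since $l/(l-2)\in(1,2]$ for $l\ge4$ and constant flows are fast. By the same lemma, the limit of a slow flow has a singular kernel. Theorem 2.1 then gives (b). Part (c) follows from Lemmas 3.3 and 5.2. It holds for every dataset and does not use Assumption 2.2. ∎

**Remark (fixed output weights).** Section 4.2 uses no derivative in the $a_k$. If the $a_k$ are fixed and nonzero, every non-target class in Lemma 3.3 has at least two neurons, and the same count gives codimension at least $(m+m_0)d/2$ in $\mathbb R^{md}$. In regime (H), Theorem 2.2 then holds with $n<(m+m_0)d/2$ in part (c).

### 5.3 Slow Recovery on Open Sets

The next lemma turns bounds on the loss into an open basin of attraction. Let $(u,q)$ be orthonormal affine coordinates on $\mathbb R^N$ with $R(0,q)\equiv0$. Write $\rho=|u|$ and $\omega=u/\rho$.

**Lemma 5.3 (valleys attract).** *Let $O$ be an open ball of values of $q$, let $\Sigma$ be an open subset of the unit sphere, and let $l\ge4$ be an integer. Suppose there are $c>0$ and $0<\kappa_1<\kappa_2$ with the following properties.*

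- *(a) For small $\rho$, uniformly in $q\in O$, we have $R\ge c\rho^l$ when $\omega\in\Sigma$, and $R\ge\kappa_2\rho^l$ when $\omega\in\partial\Sigma$.*
- *(b) Each $(0,q)$ with $q\in O$ is a limit of points with $\omega\in\Sigma$ and $R\le\kappa_1\rho^l$.*

*Then the flows from a nonempty open set converge to points of $\{0\}\times O$, with $R(t)\asymp t^{-l/(l-2)}$.*

*Proof.* We first show that for almost every $(q_0,\kappa)\in O\times(\kappa_1,\kappa_2)$, the point $(0,q_0)$ has a neighborhood in which
$$
\rho|\nabla R|>R\ \text{ if }R>0,\qquad\quad\rho|\nabla R|>lR\ \text{ if }R=\kappa\rho^l>0.\tag{7}
$$

Suppose the first assertion fails for a non-null set of $q_0$. Lemma 3.1 gives a curve of violating points $(\rho\,\omega(\rho),q)$, with $\omega$ analytic in a root of $\rho$. In particular, $\rho\,\partial_\rho\omega\to0$. Along this curve $R$ has leading term $c'\rho^\beta$, and $\beta\ge2$ because $R=O(\rho^2)$. Hence
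$$
(\beta+o(1))R=\rho\,\frac{dR}{d\rho}\le(1+o(1))\,\rho|\nabla R|\le(1+o(1))R,
$$
which is impossible.

Suppose the second assertion fails for a non-null set of $(q_0,\kappa)$. Lemma 3.1 gives $\omega$, analytic in $q$, $\kappa$ and a root of $\rho$, such that $R(\rho\omega,q)=\kappa\rho^l$ and the vector $G=\rho^{1-l}\nabla_uR$ satisfies $|G|\le l\kappa$. Differentiating in $\rho$ and in $\kappa$ gives
$$
G\cdot(\omega+\rho\,\partial_\rho\omega)=l\kappa,\qquad G\cdot\partial_\kappa\omega=1.
$$
The first identity forces $G-l\kappa\omega\to0$ as $\rho\to0$. But $\partial_\kappa\omega$ is bounded and orthogonal to $\omega$, which contradicts the second identity.

Fix $(q_0,\kappa)$ satisfying (7). Near $(0,q_0)$, on the set $R=\kappa\rho^l>0$,
$$
\frac{d}{dt}\frac{R}{\rho^l}\le-\frac{|\nabla R|}{\rho^l}\Big(|\nabla R|-\frac{lR}{\rho}\Big)<0.
$$
Start close to $(0,q_0)$, with $\omega\in\Sigma$ and $R<\kappa\rho^l$. By (b), such initial values form a nonempty open set. The flow stays near $(0,q_0)$ and converges with $R\to0$. It cannot reach the equilibria $\rho=0$ in finite time. Hence $R<\kappa\rho^l$ for all time, and (a) keeps $\omega$ in $\Sigma$. It follows that $R\asymp\rho^l$ and $\rho\to0$.

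Finally, (7) gives $|\nabla R|\ge c''R^{1-1/l}$ along the flow. Integrating shows that its remaining length is $O(R^{1/l})=O(\rho)$. The distance $r$ to the limit therefore satisfies $r\asymp\rho$, and Lemma 5.1 gives the rate. ∎

*Proof of Theorem 2.4.* Negating all output weights of the model and the target, we may assume $\bar a_1>0$. Put $p=m-m_0+1$. Consider the affine subspace of $Q^*$ on which $w_1=\dots=w_p=\bar w_1$, $a_1+\dots+a_p=\bar a_1$, and the other neurons equal the other target neurons.

Denote a point of this subspace by its weights $q=(q_1,\dots,q_p)$. The normal coordinates are $u=(v,\zeta)$. Here $\zeta_j=w_j-\bar w_1$ for $j\le p$, and $v$ consists of $(\sum_{j\le p}a_j-\bar a_1)/\sqrt p$ and the deviations of the other neurons. Define the moments
$$
M_s(\zeta)=\sum_{j\le p}q_j\,\zeta_j^{\otimes s}.
$$
Similar moment systems govern estimation rates in overfitted mixtures [15, 16]. Taylor's formula gives, locally uniformly in $q$,
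$$
F=L_k(v,M_1,\dots,M_k)+O(|v|\rho+\rho^{k+1}).\tag{8}
$$
The linear map $L_k$ does not depend on $q$. Up to an isomorphism, it evaluates at the inputs the functions $\sum_jP_j(x)e^{\bar w_j\cdot x}$ with $\deg P_1\le k$ and $\deg P_j\le1$ for $j\ge2$. These analytic functions form a space of dimension $n_k$. So $L_k$ is injective for almost every $X$ when $n\ge n_k$, and then for small $\rho$,
$$
|F|\ge c\Big(|v|+\sum_{s\le k}|M_s|\Big)-C\rho^{k+1}.\tag{9}
$$

**(a)** Place the weight $\bar a_1(-1)^i\binom ki/k$ at the scalar node $i-1$, for $0\le i\le k$ and $i\ne1$. By the finite difference identity, these $k$ weights sum to $\bar a_1$, and their moments of orders $1,\dots,k-1$ vanish. Exactly $k/2-1$ of the weights are negative. Split one positive weight into positive parts to obtain $p$ neurons.

There are $k$ distinct nodes, so the Jacobian of these $k-1$ moments with respect to the nodes has full rank. A nonzero scalar solution therefore exists for all nearby $q$. Choose a small ball $O$ of such $q$, on whose closure no nonempty subset of the weights sums to zero.

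For $q\in\overline O$, we claim that $M_1=\dots=M_k=0$ forces $\zeta=0$. By projecting onto lines, we may assume that the $\zeta_j$ are scalars. Then $\sum_jq_jP(\zeta_j)=0$ for every polynomial $P$ of degree at most $k$ with $P(0)=0$. Taking
$$
P(t)=t^2\prod_{q_j<0}(t-\zeta_j)^2
$$
shows that the $\zeta_j$ take at most $k/2-1$ nonzero values. Lagrange interpolation then shows that the weights at each nonzero value sum to zero. By the choice of $O$, there is no such value.

Compactness, homogeneity and (9) now give $R\ge c\rho^{2k}$ in every direction. Placing the nonzero scalar solution on a line in $\mathbb R^d$, with $v=0$, gives points with $R\le C\rho^{2k}$ by (8). Lemma 5.3 applies with $l=2k$ and with $\Sigma$ the whole sphere.

**(b)** Now $d=1$, and $n\ge n_3=2m_0+2$.

*A stable profile.* Let $P(t)=-t^3/3+5t^2-9t$. For an integer $T\ge1$, take $p=2877T$, and let $\xi\in\mathbb R^p$ have the following entries.

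| Value of $\xi_j$ | Multiplicity | $\xi_j/P'(\xi_j)$ | $\xi_jP''(\xi_j)/P'(\xi_j)$ |
|---|---|---|---|
| $-4$ | $1625T$ | $4/65$ | $72/65$ |
| $2$ | $1225T$ | $2/7$ | $12/7$ |
| $10$ | $27T$ | $-10/9$ | $100/9$ |

Set $q_j^\circ=\frac{\bar a_1}{420T}\cdot\frac{\xi_j}{P'(\xi_j)}$. The three groups have total weights $\bar a_1(100,350,-30)/420$. Hence $\sum_jq_j^\circ=\bar a_1$, $M_1(\xi)=M_2(\xi)=0$ and $M_3(\xi)=-80\bar a_1$.

Every entry of the last column exceeds $1$. So the function
$$
\zeta\mapsto\sum_j\Big(\frac{\xi_j}{P'(\xi_j)}P(\zeta_j)-\frac{\zeta_j^2}{2}\Big)
$$
has a strict local minimum at $\xi$. On $\{M_1=M_2=0,\ |\zeta|=|\xi|\}$ it equals a positive multiple of $-M_3$ plus a constant. Let $V$ be the part of the unit sphere where $v=0$ and $M_1=M_2=0$, for $q=q^\circ$. We conclude that $M_3^2$ has a strict, positive local minimum on $V$ at $\omega^\circ=(0,\xi/|\xi|)$.

*The valley.* Put $\Gamma=\min_{v,\mu_1,\mu_2}|L_3(v,\mu_1,\mu_2,1)|^2>0$ and $\kappa^\circ=\Gamma M_3(\omega^\circ)^2$.

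Consider a sequence with $\rho\to0$, $q\to q^\circ$, $\omega\to\omega'$ and $R=O(\rho^6)$. By (9), the quantities $v,M_1,M_2$ are $O(\rho^3)$, so $\omega'\in V$. By (8), $\liminf R/\rho^6\ge\Gamma M_3(\omega')^2$.

Conversely, $(M_1,M_2)$ is a submersion at $\xi$. For $q$ near $q^\circ$ and small $\rho$, we can therefore make $(v,M_1,M_2)$ equal to $\rho^3M_3(\omega^\circ)$ times the minimizer that defines $\Gamma$, with $\zeta/\rho$ close to $\xi/|\xi|$. At these points $R/\rho^6$ is close to $\kappa^\circ$.

Take for $\Sigma$ a small ball around $\omega^\circ$, and choose $\kappa^\circ<\kappa_1<\kappa_2<\min_{V\cap\partial\Sigma}\Gamma M_3^2$. By compactness, the hypotheses of Lemma 5.3 hold with $l=6$ for every ball $O$ sufficiently close to $q^\circ$. This gives an open set of recovering flows with $R(t)\asymp t^{-3/2}$.

*The limits are not separated.* Put $k=n-2m_0+1$. Then $n_k=n$, so $L_k$ is invertible for almost every $X$.

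Each $q_j^\circ$ is $O(1/T)$, and the negative weights sum to $-\bar a_1/14$. Distribute the negative neurons as evenly as possible over the nodes $1,\dots,k$. At each node, add positive neurons that cancel their weight up to $O(1/T)$. Place the remaining neurons at $0$. Then $M_1,\dots,M_k$ are $O(1/T)$.

The Jacobian of these moments in the positions of the $k$ negative groups is a rescaled Vandermonde matrix. Its inverse, and the second derivatives of the moments, are bounded uniformly for large $T$. The inverse function theorem therefore gives, for large $T$, a nonzero regular zero of $(M_1,\dots,M_k)$. This zero persists for $q$ near $q^\circ$. Choose $O$ among such $q$, again with no vanishing subset sum on $\overline O$.

Fix $q\in O$, and substitute $\zeta=\tau\zeta'$ and $v=\tau^kv'$. Divide the $v$-components of $L_k^{-1}F$ by $\tau^k$ and its $M_s$-component by $\tau^s$. By (8), the resulting map converges locally uniformly, as $\tau\to0$, to
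$$
(v',M_1(\zeta'),\dots,M_k(\zeta')).
$$
A regular zero survives small uniform perturbations, by Brouwer degree on a transversal slice. So global minima with $\zeta\ne0$ accumulate at $(0,q)$. Since no subset sum vanishes, each of them contains, with nonzero coefficient, an exponential that is absent from $f^*$. These minima are imperfect. ∎

## 6 Conclusion and Discussion

In both regimes and for generic data, all singularities of the set of global minima lie in $Q^*$. When $n<m+m_0d$, almost every gradient flow converging to a global minimum either overfits exponentially fast or recovers the target at a power rate. In this range, a proof of exponential convergence from a random initialization with a density is also a proof that the target is not recovered exactly. For exponential networks, slow recovery occurs on open sets with a sample size independent of the width, and it can occur at points where imperfect minima accumulate.

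Three questions remain open. First, for activations such as tanh, we proved that slow flows recover the target only under condition (H), although the converse holds at every width. Second, the constant in (1) is not explicit, so the criterion is asymptotic and does not yet give a numerical certificate at a finite time. Third, the criterion identifies the outcome of a run, but it does not estimate the probability of each outcome under a standard initialization.
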